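# Optimal Variable Clustering for Matrix Valued Data at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix valued data often have many rows and columns but only a few replicates. Lee, Deng and Ning (2021) showed that the $p$ rows of a latent block model can be clustered from $n$ replicates at separation $\sqrt{\log p/(nK_2)}$, where $K_2$ is the number of column clusters, provided that $\log p=o(n)$. We determine how far this result can be extended. For every $n\ge1$ and every given column partition, we find the minimax separation up to universal constants. When their rate tends to zero, it remains attainable if and only if $\log K_1=O(n\sqrt{\log p})$, where $K_1$ is the number of row clusters. With polynomially many row clusters, the boundary is therefore $\log p\asymp n^2$. Beyond it, for large $K_2$, the rate is $(\log p)^{3/4}/(n\sqrt{K_2})$ if no column cluster is a singleton, and $\log p/(n^{3/2}\sqrt{K_2})$ if all of them are. The lower bound comes from a latent fluctuation that hides an entire cluster, and the upper bound from a new trimmed estimator of covariance traces. We also show that clustering by weighted covariance differences is suboptimal once $\log p\gg n$, for every fixed weight and every threshold.

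*Keywords*: Variable clustering, matrix data, minimax lower bound, small sample size, trace estimation

## 1 Introduction

In gene–tissue studies and in brain imaging, each subject contributes a large matrix of measurements, and subjects are expensive. The number $n$ of matrices may thus be very small, and sometimes $n=1$. One hopes that the columns can stand in for the missing replicates when the rows are clustered. This paper determines the extent to which they can.

We work in the model of Lee, Deng and Ning (2021), hereafter LDN. We observe $n$ independent copies of
$$X=AZB^T+\Gamma\in\mathbb R^{p\times q}.\tag{1}$$
Here $A$ and $B$ are the membership matrices of a row partition $\mathcal G$ with $K_1$ clusters and a column partition with $K_2$ clusters. The latent matrix $Z$ is centered Gaussian with arbitrary covariance. The noise $\Gamma$ is independent of $Z$ and has independent $N(0,\sigma_{aj}^2)$ entries with unknown variances. For a positive semi-definite weight $W$, LDN put $\Sigma_W=\mathbb E(XWX^T)$ and
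$$\mathrm{MCOD}(\Sigma_W)=\min_{a\not\sim b}\max_{c\ne a,b}|(\Sigma_W)_{ac}-(\Sigma_W)_{bc}|,\qquad \|X\|_W=\sqrt{K_2}\max_a\|W^{1/2}\mathrm{Var}(X_{a\cdot})W^{1/2}\|_F,$$
where $a\sim b$ means that rows $a$ and $b$ share a cluster. Their measure of separation is
$$\mathrm{sep}=\mathrm{MCOD}(\Sigma_{W_O})/\|X\|_{W_O},\qquad W_O=B(B^TB)^{-2}B^T/K_2 .$$
They prove that $\mathrm{sep}\gtrsim\sqrt{\log p/(nK_2)}$ is necessary for exact recovery. They also prove that it suffices for their hierarchical covariance difference (COD) algorithm, if $\log p=o(n)$ and $B$ is known or stably estimated.

This extends the theory of Bunea et al. (2020) for vectors. For vectors, the condition on $\log p$ costs little, because the separation is bounded and the rate $\sqrt{\log p/n}$ is vacuous when $\log p\gg n$. For matrices, the rate can be small even at $n=1$, and the condition excludes the range in which the columns are most needed. Related work treats biclustering with isotropic noise and Euclidean separation (Even, Giraud and Verzelen, 2025), tensor block means (Han et al., 2022), and grouped matrix factor models in which the sample size exceeds a power of the log-dimension (Chen et al., 2026). To our knowledge, no earlier result gives the minimax separation in model (1) when $n\ll\log p$.

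Our first contribution is a lower bound showing that $nK_2$ is not always the effective sample size. Let $s$ be the number of column clusters of size one, and define
$$\eta_1=1\wedge\sqrt{\frac{\log p}{nK_2}},\qquad \eta_2=1\wedge\frac{\log K_1}{n^{3/2}\sqrt{K_2}},\qquad 
\eta^*=\eta_1+\sqrt{\eta_1\eta_2}+\Big(\eta_2\wedge\sqrt{\frac{s}{K_2}}\Big).\tag{2}$$
No estimator succeeds uniformly below a constant multiple of $\eta^*$, even when it is given $B$ and $K_1$. The first term is the bound of LDN, and the other two are new.

Our second contribution is an algorithm that attains $\eta^*$ for all $n$, given $B$ and $K_1$. A new algorithm is needed: we show that COD requires separation of order $1\wedge\{\log p/(n\sqrt{K_2})\}$ when $n\le\log p$, even with three row clusters.

The algorithm rests on estimating covariance traces with failure probabilities far below $e^{-n}$. Trimmed means of the observations (Lugosi and Mendelson, 2021), applied to traces by Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2022), are designed for failure probabilities of at least $e^{-O(n)}$. We instead trim directions in the sample space $\mathbb R^n$, together with a few columns. The analysis borrows two ideas. Leading eigenvalues are separated from the rest, as in Hutch++ (Meyer et al., 2021), and lower tails of nonnegative quadratic forms are sub-Gaussian, as in Oliveira (2016).

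Section 2 describes the method, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

**Notation.** We write $d=K_2$, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. For a set $J$ of columns, $M_J$ is the matrix $M$ with the columns outside $J$ set to zero. The letter $C$ denotes a universal constant that may change between occurrences, and $\lesssim$ and $\asymp$ hide such constants.

## 2 Methodology

### 2.1 A Trimmed Trace Estimator

Fix a confidence parameter $L>0$ and set
$$t=\sqrt{L/n},\qquad r=\lfloor L/n\rfloor,\qquad k=r\wedge\lfloor n/2\rfloor .$$
For $1\le j\le k$, let $\delta_j=\{j/(k+1)\}^{1/4}$, and let $\mathcal N_j$ be a $\delta_j$-net of the unit sphere of $\mathbb R^n$ with at most $(3/\delta_j)^n$ points. For each tuple in $\mathcal N_1\times\dots\times\mathcal N_k$, fix an orthogonal projection of rank $n-k$ that annihilates all its members. Let $\mathcal P$ be the set of these projections, with $\mathcal P=\{I_n\}$ if $k=0$. Since $(k+1)^k/k!\le e^k$,
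$$|\mathcal P|\le 3^{nk}e^{nk/4}\le e^{2L}.\tag{3}$$
For a matrix $M$ with $n$ rows, define
$$\hat\tau(M)=\frac1{n-k}\min_{P\in\mathcal P}\ \min_{|J|\le r}\|PM_{J^c}\|_F^2,$$
with $\hat\tau(M)=0$ if $M$ has no columns. When $L<n$, this is the usual estimator $\|M\|_F^2/n$.

### 2.2 Hierarchical Clustering via Trimmed Traces

Let $\bar X=XB(B^TB)^{-1}$ be the $p\times d$ matrix of averages over column clusters. Put
$$\mu_{abc}=\mathbb E\langle\bar X_{a\cdot}-\bar X_{b\cdot},\bar X_{c\cdot}\rangle,\qquad v=\max_a\|\mathrm{Var}(\bar X_{a\cdot})\|_F .$$
The definitions and the Cauchy–Schwarz inequality give
$$\mathrm{sep}=\min_{a\not\sim b}\max_{c\neq a,b}\frac{|\mu_{abc}|}{v\sqrt d}\le2.\tag{4}$$
Stack the $n$ copies of $\bar X_{a\cdot}$ into an $n\times d$ matrix. Let $S_a$ be its $s$ columns that come from singleton column clusters, and let $R_a$ be the other $d-s$ columns.

A column cluster of size $m\ge2$ also carries information about the noise level. Split it into pairs, plus one triple if $m$ is odd. For $e=1,2,3$, define a contrast that equals $(1,-1)/m$ on each pair, and equals the $e$th cyclic shift of $\sqrt{3/2}\,(1,-1,0)/m$ on the triple. Applying these contrasts to the copies of row $a$ gives $n\times(d-s)$ matrices $N_a^{(e)}$, which contain only noise. The three squared coefficients of each entry average to $1/m^2$. Hence the row covariances of $N_a^{(1)},N_a^{(2)},N_a^{(3)}$ are diagonal and average to the noise covariance of $R_a$.

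Write $S_{ab}=S_a-S_b$, and define $R_{ab}$ and $N^{(e)}_{ab}$ in the same way.

> **Algorithm 1.** Input: the data, $B$ and $K_1$.
>
> 1. Set $L=10\log p$, $u=n^{-3/2}\log K_1$, $\epsilon=1\wedge\sqrt{t/(u\wedge\sqrt d)}$, and $\epsilon'=\epsilon\,\mathbf 1\{u\le\sqrt d\}$.
> 2. For distinct $a,b,c$, compute
> $$T_1=\tfrac14\big|\hat\tau(S_{ab}+S_c)-\hat\tau(S_{ab}-S_c)\big|\,\mathbf 1\{u\le\sqrt s\},$$
> $$T_2=\frac1{2\epsilon}\Big\{\max_\pm\hat\tau(R_{ab}\pm\epsilon'R_c)-\epsilon'^2\hat\tau(R_c)-\frac13\sum_{e=1}^3\hat\tau(N^{(e)}_{ab})\Big\}.$$
> 3. Run complete linkage on $\hat D(a,b)=\max_{c\ne a,b}(T_1+T_2)$ until $K_1$ clusters remain.

For a fixed $P$, the minimum over $J$ is found by sorting the column norms. By (3), the running time is polynomial once the nets are fixed, although the degree is large.

## 3 Theoretical Guarantees

### 3.1 Clustering Consistency of Algorithm 1

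We begin with the two tails of the trace estimator, which behave differently.

**Proposition 3.1.** *Let $M=Y+E$, where $Y$ and $E$ are independent and have $n$ i.i.d. rows with laws $N(0,V)$ and $N(0,D)$. Assume that $D$ is diagonal and $\|V+D\|_F\le w$.*

*(a) With probability at least $1-3e^{-L}$, we have $\hat\tau(M)\ge\mathrm{tr}(V+D)-Ctw$.*

*(b) For $0<\ell\le L$, there is an event $\mathcal E(Y)$ of probability at least $1-e^{-\ell}$, not depending on $E$ or $D$, such that*
$$\mathbb P\Big(\mathcal E(Y)\cap\big\{\hat\tau(M)>\mathrm{tr}(V+D)+Ctw+C\ell n^{-3/2}\|V\|_F\big\}\Big)\le2e^{-L}.$$

With $\ell=L$, the error is of order $w(\sqrt{L/n}+L/n^{3/2})$. The Hanson–Wright bound for the untrimmed estimator has $L/n$ in place of the last term. Moreover, the last term in (b) involves only the latent part. It therefore requires a union bound over clusters rather than over rows.

**Theorem 3.2.** *There is a universal constant $C_0$ such that the following holds for all $n\ge1$, $3\le K_1\le p$ and $B$. If $\mathrm{sep}\ge C_0\eta^*$, then Algorithm 1 returns $\mathcal G$ with probability at least $1-\frac15\big(p^{-1}+e^{-n\sqrt{\log p}}\big)$.*

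**Remark 3.3.** The theorem also covers estimated weights. Let $\hat B$ be any column membership matrix that is independent of the sample, and let $\hat W$ be the associated weight. Given $\hat B$, the matrix $X\hat B(\hat B^T\hat B)^{-1}$ follows model (1) with singleton column clusters. Applying Theorem 3.2 to it gives exact recovery whenever
$$\frac{\mathrm{MCOD}(\Sigma_{\hat W})}{\|X\|_{\hat W}}\ge C\Big(\sqrt{\frac{\log p}{nK_2}}+\frac{\log K_1}{n^{3/2}\sqrt{K_2}}\Big).$$
For such weights, the separation and stability conditions of LDN, with a larger constant, thus yield consistency under $\log K_1\le n\sqrt{\log p}$ in place of $\log p=o(n)$.

### 3.2 Minimax Optimality

Let $\mathcal M(B,\eta)$ be the set of laws (1) with column membership $B$, exactly $K_1$ row clusters, and $\mathrm{sep}\ge\eta$. It is a subset of the parameter space $M_O$ of LDN, so the next theorem also applies to $M_O$.

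**Theorem 3.4.** *There are universal constants $c_0>0$ and $p_0$ such that, for all $p\ge p_0$, $3\le K_1\le p/2$, $n\ge1$ and $B$,*
$$\inf_{\hat{\mathcal G}}\ \sup_{\mathcal M(B,\eta)}\mathbb P(\hat{\mathcal G}\ne\mathcal G)\ge\frac34\qquad\text{whenever }0<\eta\le c_0\eta^*.$$
*The estimator may use $B$ and $K_1$. If $\eta\le c_0(\eta_1+\sqrt{\eta_1\eta_2})$, the bound holds even when all noise variances are known and do not depend on the row.*

Theorems 3.2 and 3.4 identify $\eta^*$ as the minimax separation. By (2), $\eta^*\asymp\eta_1$ if and only if $\eta_2\lesssim\eta_1$. This gives the exact range of the rate of LDN.

**Corollary 3.5.** *Consider a sequence of problems as in Theorem 3.4 with $\log p=o(nK_2)$. The minimax separation is of order $\sqrt{\log p/(nK_2)}$ if and only if $\log K_1=O(n\sqrt{\log p})$.*

In particular, a single matrix suffices at that rate when $K_1\le\exp(\sqrt{\log p})$. When $\log K_1\asymp\log p$ and $K_2\ge(\log p)^2$, the order of $\sqrt{K_2}\,\eta^*$ is as follows.

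| | $n\ge\sqrt{\log p}$ | $n\le\sqrt{\log p}$ |
|---|---|---|
| No singleton column clusters | $\sqrt{\log p/n}$ | $(\log p)^{3/4}/n$ |
| Only singleton column clusters | $\sqrt{\log p/n}$ | $(\log p)/n^{3/2}$ |

The construction explains the boundary at $n^2$. It has many small clusters, each of which differs from pure noise through its covariance with one witness cluster. This covariance is the sum of a diffuse positive part and a smaller negative part of rank $n$. The $n$ samples of the negative part are driven by an $n\times n$ Gaussian matrix. When $\log K_1\gg n^2$, some cluster draws a matrix that is unusually large in all $n$ directions. The two parts then cancel, and that cluster appears independent of its witness. Only a small excess variance remains. Hiding it among $p$ noise rows gives the second term of $\eta^*$. On singleton columns it can be absorbed into the unknown noise level, which gives the third.

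**Remark 3.6.** The boundary is not caused by singleton row clusters. For even $p\ge2p_0$ and $K_1\le p/4$, apply the known-variance construction to $p/2$ rows, and replace each row by two rows with twice the noise variance. The differences within these pairs are independent of their means and have a fixed law, and $v$ at most doubles. The lower bound of order $\eta_1+\sqrt{\eta_1\eta_2}$, and hence Corollary 3.5, therefore persists when every row cluster has at least two members.

### 3.3 Suboptimality of Weighted Covariance Differences

The COD algorithm of LDN computes $\hat\Sigma_W=n^{-1}\sum_iX^{(i)}WX^{(i)T}$, runs complete linkage on $\max_{c\neq a,b}|(\hat\Sigma_W)_{ac}-(\hat\Sigma_W)_{bc}|$, and cuts the tree at a threshold.

**Theorem 3.7.** *There are universal constants $c_0'>0$ and $p_0'$ such that the following holds. Let $K_1=3$, $p\ge p_0'$ and $n\le\log p$. For every $B$ and every deterministic weight $W\ne0$, which may depend on $B$, there is a law with*
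$$\mathrm{sep}\ge c_0'\Big(1\wedge\frac{\log p}{n\sqrt{K_2}}\Big)$$
*under which, with probability at least $3/4$, no cut of the COD tree equals $\mathcal G$.*

For $K_1=3$ we have $\eta^*\asymp\eta_1$. Thus COD loses a factor $\sqrt{\log p/n}$ when $K_2\ge(\log p/n)^2$, and no sharper analysis of that algorithm can remove the restriction $\log p\lesssim n$.

## 4 Discussion

We have found the minimax separation for row clustering at every sample size, for a given column partition. The columns fully replace replicates down to $n\asymp\log K_1/\sqrt{\log p}$, and no further. Both bounds transfer to the tensor model of LDN when the partitions of the other modes are given, since an unfolded tensor follows (1) with a Kronecker product in place of $B$.

We have not determined the additional cost of learning $B$, beyond Remark 3.3. We have also not determined how the new terms shrink when all row clusters are required to be large.

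# Supplementary Material

## A Proofs

### A.1 Clustering Consistency

We first collect standard Gaussian inequalities. Parts (i) and (ii) follow from Lemma 1 of Laurent and Massart (2000). For the rest, see Davidson and Szarek (2001).

**Lemma A.1.** *Let $\Xi$ have $m$ i.i.d. $N(0,\Sigma)$ rows, and let $x>0$. Each of the following holds with probability at least $1-e^{-x}$:*

*(i) $\|\Xi\|_F^2\ge m\,\mathrm{tr}\,\Sigma-2\sqrt{mx}\,\|\Sigma\|_F$;*

*(ii) $\|\Xi\|_F^2\le m\,\mathrm{tr}\,\Sigma+2\sqrt{mx}\,\|\Sigma\|_F+2x\|\Sigma\|_{\rm op}\le2m\,\mathrm{tr}\,\Sigma+3x\|\Sigma\|_{\rm op}$;*

*(iii) $f(\Xi)\le\mathbb Ef(\Xi)+\sqrt{2x\|\Sigma\|_{\rm op}}$, for a given $f$ that is $1$-Lipschitz in the Frobenius norm.*

*Also, an $m_1\times m_2$ standard Gaussian matrix has expected operator norm at most $\sqrt{m_1}+\sqrt{m_2}$.*

#### A.1.1 Proof of Proposition 3.1

By scaling, take $w=1$. Put $n'=n-k\ge n/2$. We repeatedly use
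$$\sqrt r\le t\le\sqrt{r+1},\qquad L/t=\sqrt{nL}=nt,$$
and the fact that the $j$th largest eigenvalue of a covariance matrix $\Sigma$ is at most $\|\Sigma\|_F/\sqrt j$.

*Part (a).* Let $\Sigma=V+D$ and fix $P\in\mathcal P$. In an orthonormal basis of the range of $P$, the matrix $PM$ has $n'$ i.i.d. $N(0,\Sigma)$ rows. Write it as $F+\Xi$, where $F$ is the projection of the rows onto the $r$ leading eigenvectors of $\Sigma$ (all of them, if there are fewer than $r$). Then $F$ and $\Xi$ are independent, and the row covariance $\Sigma_0$ of $\Xi$ satisfies
$$\|\Sigma_0\|_F\le1,\qquad\|\Sigma_0\|_{\rm op}\le1/t,\qquad\mathrm{tr}\,\Sigma_0\ge\mathrm{tr}\,\Sigma-t.$$

Let $f(\Xi)=\max_{|J|\le2r}\|\Xi_J\|_F$, which is $1$-Lipschitz. By Cauchy–Schwarz,
$$\mathbb Ef(\Xi)^4\le2r\sum_j\mathbb E\|\Xi_{\cdot j}\|^4\le6rn^2\sum_j(\Sigma_0)_{jj}^2\le6n^2t^2,$$
so $\mathbb Ef(\Xi)\le2\sqrt{nt}$. Let $J_0$ minimize $\|F_{J^c}\|_F$ over $|J|\le r$. It depends only on $F$. Apply Lemma A.1 with $x=3L$, conditioning on $F$ for the third inequality below. With probability at least $1-3e^{-3L}$,
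$$\|\Xi\|_F^2\ge n'\,\mathrm{tr}\,\Sigma-5nt,\qquad f(\Xi)\le5\sqrt{nt},\qquad\langle\Xi,F_{J_0^c}\rangle\ge-3\sqrt{nt}\,\|F_{J_0^c}\|_F .$$

Now take any $J$ with $|J|\le r$, and put $y=\|F_{J^c}\|_F\ge\|F_{J_0^c}\|_F$. The matrix $F_{J^c}-F_{J_0^c}$ is supported on $J\cup J_0$ and has norm at most $2y$. Hence
$$\langle\Xi,F_{J^c}\rangle\ge-3\sqrt{nt}\,y-2yf(\Xi)\ge-13\sqrt{nt}\,y,$$
and
$$\|(F+\Xi)_{J^c}\|_F^2\ge\|\Xi\|_F^2-25nt-26\sqrt{nt}\,y+y^2\ge n'\,\mathrm{tr}\,\Sigma-199nt .$$
Dividing by $n'$ and taking a union bound over $\mathcal P$, using (3), proves (a).

*Part (b).* Write $Y=\sum_j\sqrt{\lambda_j}\,g_je_j^T$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the positive eigenvalues of $V$, the $e_j$ are orthonormal eigenvectors, and the $g_j$ are i.i.d. $N(0,I_n)$. Let $F$ be the sum of the terms with $j\le r$.

For $j\le k$, choose a point of $\mathcal N_j$ within distance $\delta_j$ of $g_j/\|g_j\|$. If $j$ exceeds the rank of $V$, choose it arbitrarily. Let $P\in\mathcal P$ be the corresponding projection. Then $\|Pg_j\|\le\delta_j\|g_j\|$ for $j\le k$, so
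$$\|PF\|_F^2=\sum_{j\le r}\lambda_j\|Pg_j\|^2\le\|V\|_F\sum_{j\le r}\frac{\|g_j\|^2}{\sqrt{j\vee(k+1)}}.$$
Let $\mathcal E(Y)$ be the event that the last sum is at most $4nt+3\ell/\sqrt{k+1}$. Since $\sum_{j\le r}j^{-1/2}\le2t$, Lemma A.1(ii) shows that it has probability at least $1-e^{-\ell}$. Because $k+1\ge t^2\wedge(n/2)$ and $\ell\le L$, on $\mathcal E(Y)$ we have
$$\|PF\|_F^2\le n\|V\|_F\,(7t+5\ell n^{-3/2}).\tag{5}$$

Let $J$ index the $r$ largest diagonal entries of $D$ (all of them, if there are fewer), and put $\Xi=(Y-F+E)_{J^c}$. This matrix is independent of $(F,P)$. Its row covariance has trace at most $\mathrm{tr}(V+D)$, Frobenius norm at most $1$, and operator norm at most $2/t$. Given $(F,P)$, Lemma A.1 shows that, with probability at least $1-2e^{-L}$,
$$\|P\Xi\|_F^2\le n'\,\mathrm{tr}(V+D)+6nt,\qquad2\langle PF_{J^c},\Xi\rangle\le4\sqrt{nt}\,\|PF\|_F\le\|PF\|_F^2+4nt .$$
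In that case,
$$n'\hat\tau(M)\le\|PF_{J^c}+P\Xi\|_F^2\le n'\,\mathrm{tr}(V+D)+10nt+2\|PF\|_F^2,$$
and (5) completes the proof. ∎

#### A.1.2 Proof of Theorem 3.2

The algorithm is scale invariant, so take $v=1$. We may assume $\eta_1<1$, since otherwise (4) makes the hypothesis void for $C_0>2$. Set
$$\ell=L\wedge(6\log K_1+n\sqrt{\log p}),$$
so that $\ell n^{-3/2}\le6u+t$.

The algorithm applies $\hat\tau$ to at most $8p^3$ matrices. Each has the form in Proposition 3.1 with $w=9$. The latent parts depend only on the clusters of $a,b,c$, so at most $5K_1^3$ distinct nonzero latent parts occur. Both bounds of the proposition therefore hold for all these matrices, outside an event of probability at most
$$40p^3e^{-L}+5K_1^3e^{-\ell}\le45p^{-7}+5K_1^{-3}e^{-n\sqrt{\log p}}\le\tfrac15\big(p^{-1}+e^{-n\sqrt{\log p}}\big).$$
We work outside this event. Split $\mu_{abc}=\mu^S+\mu^R$ according to the two types of columns. Both parts vanish if $a\sim b$.

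*The statistic $T_1$.* The row covariances of $S_{ab}\pm S_c$ have traces that differ by $4\mu^S$. If $u\le\sqrt s$, each trace is estimated within $C(t+u)$. If $u>\sqrt s$, then $T_1=0$, while $|\mu^S|\le2\sqrt s$ by Cauchy–Schwarz. In both cases,
$$\big|T_1-|\mu^S|\big|\le C\{t+(u\wedge\sqrt s)\}.\tag{6}$$

*The statistic $T_2$.* Let $\nu$ and $\Delta$ be the traces of the noise and latent covariances of a row of $R_{ab}$. Let $\psi\le\sqrt d$ be the trace of the row covariance of $R_c$. The row covariance of $R_{ab}\pm\epsilon'R_c$ has trace
$$\nu+\Delta\pm2\epsilon'\mu^R+\epsilon'^2\psi .$$
The contrasts have no latent part, so $\frac13\sum_e\hat\tau(N_{ab}^{(e)})$ is within $Ct$ of $\nu$. Since $\epsilon'^2u\le t$, the term $\epsilon'^2\hat\tau(R_c)$ is within $Ct$ of $\epsilon'^2\psi$.

If $a\sim b$, then $\Delta=0$, and the latent covariance of $R_{ab}\pm\epsilon'R_c$ has Frobenius norm at most $\epsilon'^2$. Proposition 3.1(b) gives
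$$T_2\le Ct/\epsilon.\tag{7}$$
For arbitrary $a,b$, Proposition 3.1(a) gives $2\epsilon T_2\ge\Delta+2\epsilon'|\mu^R|-Ct$. If $u\le\sqrt d$, then $\epsilon'=\epsilon$. If $u>\sqrt d$, then $|\mu^R|\le\sqrt{\Delta\psi}$ yields $2\epsilon|\mu^R|\le\Delta+\epsilon^2\sqrt d\le\Delta+t$. In both cases,
$$T_2\ge|\mu^R|-Ct/\epsilon.\tag{8}$$

*Conclusion.* We have
$$t/\epsilon+(u\wedge\sqrt s)\le t+\sqrt{t(u\wedge\sqrt d)}+(u\wedge\sqrt s)\le C\sqrt d\,\eta^* .$$
By (4) and (6)–(8), $\hat D(a,b)\le C\sqrt d\,\eta^*$ if $a\sim b$, and $\hat D(a,b)\ge\sqrt d\,(\mathrm{sep}-C\eta^*)$ otherwise. For large $C_0$, every dissimilarity within a cluster is smaller than every dissimilarity between clusters. Complete linkage then makes all merges within clusters first, and returns $\mathcal G$. ∎

### A.2 Minimax Lower Bound

We use Fano's inequality in the following standard form.

**Lemma A.2.** *Let $I$ be uniform on $N\geq 2$ values, and let the data have law $\mathbb P_i$ when $I=i$. If $\mathrm{KL}(\mathbb P_i\|\mathbb Q)\le\mathcal K$ for some law $\mathbb Q$ and all $i$, then every estimator of $I$ errs with probability at least $1-(\mathcal K+\log2)/\log N$.*

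#### A.2.1 Proof of Theorem 3.4

**Step 1: a family of models.** Let $h=\lfloor(K_1-1)/2\rfloor$. Fix $h$ disjoint pairs of rows, called the *witness* clusters. If $K_1$ is even, fix one further pair, the *spare* cluster. At least $p/2$ rows remain. Choose distinct rows $i_1,\dots,i_h$ among them uniformly at random, and make each a *hidden* singleton cluster. The other rows, at least $p/4$ in number, form the *null* cluster.

Choose $d_0$ *active* column clusters. On the inactive ones, all latent variables are zero, and an entry in a column cluster of size $m$ has noise variance $m\sqrt{d_0/d}$. On an active cluster of size $m$, the noise variance is $m\sigma^2$ in the hidden rows and $m$ in all other rows. Here $\frac12\le\sigma^2\le1$, and $\sigma=1$ unless all active clusters are singletons. The inactive columns and the deviations from column cluster averages have a fixed law and are independent of the active averages. We may therefore discard them.

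Let $\kappa\in(0,\frac12]$, $\theta\in(0,1]$ and $\beta^2=(nd_0)^{-1/2}$. Let $U_1,\dots,U_h$ be $n\times d_0$ matrices with $\|U_j\|_{\rm op}\le3\sqrt{d_0}$. On the active columns, the $j$th witness cluster and the $j$th hidden cluster have the latent rows
$$Y_j=\xi_j+x_j,\qquad Y_j'=\kappa(\theta\xi_j-x_j),\qquad\text{where }x_j=\beta U_j^Tg_j .$$
The vectors $\xi_j\sim N(0,I_{d_0})$ and $g_j\sim N(0,I_n)$ are independent and are drawn afresh for each sample. The matrices $U_j$ are parameters. The spare cluster has an independent $N(0,I_{d_0})$ latent row, and the null cluster has latent row zero.

**Step 2: separation.** Since $U_j$ has rank at most $n$,
$$\|\mathrm{Var}(x_j)\|_F\le9\sqrt{d_0},\qquad\mathbb E\|x_j\|^2\le9\sqrt{nd_0}.$$
Including the noise on active and inactive columns gives $v\le12\sqrt{d_0}$. Suppose that all $U_j$ vanish, or that $\theta\ge18\sqrt{n/d_0}$. Then
$$\mathbb E\langle Y_j,Y_j'\rangle=\kappa(\theta d_0-\mathbb E\|x_j\|^2)\in[\kappa\theta d_0/2,\ d_0/2].$$

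Take $a\not\sim b$. If one of these rows lies in a witness or spare cluster, let $c$ be its partner. Then $|\mu_{abc}|\ge d_0-d_0/2$. Otherwise, one of them is a hidden row $i_j$, and taking $c$ in the $j$th witness cluster gives $|\mu_{abc}|\ge\kappa\theta d_0/2$. By (4),
$$\mathrm{sep}\ge\frac{\kappa\theta}{24}\sqrt{d_0/d}.\tag{9}$$

**Step 3: locating one hidden row.** Fix $j$. Reveal the locations $i_{j'}$ for $j'\ne j$, and the $n\times d_0$ matrix $\mathbf Y_j$ of samples of $Y_j$. Then $i_j$ is uniform on at least $p/4$ candidates, and $\mathcal G$ determines it. Given $\mathbf Y_j$, only the candidate rows carry information about $i_j$.

Let $\mathbb Q$ keep the law of $\mathbf Y_j$ and make all candidate rows independent standard Gaussian noise. The divergence in Lemma A.2 is
$$\mathcal K=\mathbb E\,\mathrm{KL}\big(\text{law of the hidden row's data given }\mathbf Y_j\ \big\|\ N(0,I_{nd_0})\big).$$
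If $\mathcal K\le(\log p)/20$ and $p_0$ is large, every estimator errs with probability at least $0.9$.

**Step 4: the term $\eta_1$.** Put $c_1=1/200$. Take $d_0=d$, $U_j=0$, $\theta=\sigma=1$ and $\kappa=c_1\eta_1$. Then $\mathcal K=nd\kappa^2/2\le(\log p)/20$, and (9) gives $\mathrm{sep}\gtrsim\eta_1$. In this step, two clusters differ by a small multiple of a third, as in the constructions of Bunea et al. (2020) and LDN.

**Step 5: a fluctuation that cancels the covariance.** Let $d_0\in\{d,s\}$ with $d_0\ge1$, and put
$$\Lambda=\frac{\log h}{n}\wedge\sqrt{nd_0},\qquad\theta=\beta^2\Lambda\le1 .$$
Suppose first that $\Lambda<18n$. Since $K_1\le4h$, the number $\Lambda'=(n^{-1}\log K_1)\wedge\sqrt{nd_0}$ is at most $20n$. Hence $\Lambda'^2\le20\log p$, and
$$\eta_2\wedge\sqrt{d_0/d}=\Lambda'/\sqrt{nd}\le\sqrt{20}\,\eta_1 .$$
The second term of $\eta^*$ (if $d_0=d$) or the third (if $d_0=s$) is then covered by Step 4.

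From now on, assume $\Lambda\ge18n$. Then (9) applies, $d_0\ge324n$, and $\log h\ge18$. In particular, $\log h\ge\frac12\log K_1$.

For the prior, draw independent standard Gaussian matrices $\tilde U_j$. Set $U_j=\tilde U_j$ if $\|\tilde U_j\|_{\rm op}\le3\sqrt{d_0}$, and $U_j=0$ otherwise. Every law in the support of this prior satisfies (9). By Lemma A.1, $\mathbb P(U_j\ne\tilde U_j)\le e^{-d_0/2}\le0.01$ for each $j$.

Let $H_j$ be the $n\times n$ matrix whose rows are the $n$ samples of $g_j$. The $H_j$ are independent of each other and of all parameters. Define
$$\mathcal C_j=\{\|H_j-\sqrt\Lambda\,I_n\|_{\rm op}\le4\sqrt n\}.$$
For the standard Gaussian measure $\gamma$ and a symmetric set $O$,
$$\gamma(O+z)=e^{-\|z\|^2/2}\int_O\cosh\langle z,y\rangle\,d\gamma(y)\ge e^{-\|z\|^2/2}\gamma(O).$$
The operator norm ball of radius $4\sqrt n$ has measure at least $1/2$ by Markov's inequality. Therefore $\mathbb P(\mathcal C_j)\ge\frac12e^{-n\Lambda/2}\ge\frac12h^{-1/2}$. Some $\mathcal C_j$ thus occurs with probability at least $1-e^{-\sqrt h/2}\ge0.99$.

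Condition on values of $H_1,\dots,H_h$ for which this happens, and let $j$ be the first such index. The conditioning does not change the prior. Replace $U_j$ by $\tilde U_j$ for this index only, which changes the probability of error by at most $0.01$. The samples of $x_j$ now form the matrix $\beta H_j\tilde U_j$. After integrating over $\tilde U_j$, its columns are i.i.d. $N(0,Q)$, where $Q=\beta^2H_jH_j^T$. On $\mathcal C_j$,
$$\|Q-\theta I\|_{\rm op}\le\beta^2(8\sqrt{n\Lambda}+16n)\le\delta:=12\beta^2\sqrt{n\Lambda},\qquad nd_0\delta^2=144n\Lambda\le144\log p .$$

We apply Step 3 in this conditional experiment. The columns of $\mathbf Y_j$ and of the hidden row's data form $d_0$ i.i.d. pairs
$$z=\xi+x,\qquad y=\kappa\theta z-\kappa(1+\theta)x+\sigma\zeta,$$
with independent $\xi,\zeta\sim N(0,I_n)$ and $x\sim N(0,Q)$. Given $z$, the vector $y$ is Gaussian with mean and covariance
$$\bar y=\kappa(\theta I-Q)(I+Q)^{-1}z,\qquad\Omega=\sigma^2I+\kappa^2(1+\theta)^2Q(I+Q)^{-1}.$$
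Put $\omega=\sigma^2+\kappa^2\theta(1+\theta)$. Since $\lambda\mapsto\lambda/(1+\lambda)$ is $1$-Lipschitz on $[0,\infty)$,
$$\mathbb E\|\bar y\|^2\le n\kappa^2\delta^2,\qquad\|\Omega-\omega I\|_{\rm op}\le4\kappa^2\delta,\qquad\Omega\succeq I/2 .$$
Using $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$, we obtain
$$\begin{aligned}\mathcal K&\le\frac{d_0}2\big(\mathbb E\|\bar y\|^2+\|\Omega-I\|_F^2\big)\le\frac{nd_0}2\big\{\kappa^2\delta^2+32\kappa^4\delta^2+2(\omega-1)^2\big\}\\&\le648\kappa^2\log p+nd_0(\omega-1)^2.\end{aligned}\tag{10}$$
Whenever this is at most $(\log p)/20$, the error probability averaged over the prior is at least $0.99\,(0.9-0.01)>3/4$.

**Step 6: the term $\sqrt{\eta_1\eta_2}$.** Take $d_0=d$, $\sigma=1$ and $\kappa=c_1\{1\wedge(\log p)^{1/4}\Lambda^{-1/2}\}$. Then
$$nd(\omega-1)^2\le4\kappa^4\Lambda^2\le4c_1^4\log p,$$
so (10) is at most $(\log p)/20$. Also $\theta\ge\eta_2/2$ and $\theta\sqrt{\log p}/\Lambda\ge\eta_1$. By (9),
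$$\mathrm{sep}\gtrsim\theta\wedge\sqrt{\theta\eta_1}\gtrsim\eta_2\wedge\sqrt{\eta_1\eta_2}.$$
This equals $\sqrt{\eta_1\eta_2}$ if $\eta_2\ge\eta_1$, and Step 4 covers the other case. Steps 4 and 6 use fixed noise variances that do not depend on the row, which proves the last assertion of the theorem.

**Step 7: the term $\eta_2\wedge\sqrt{s/d}$.** Let the active clusters be the $s$ singleton column clusters. Take $\kappa=c_1$ and $\sigma^2=1-\kappa^2\theta(1+\theta)$. Then $\omega=1$, so (10) is at most $(\log p)/20$. By (9),
$$\mathrm{sep}\gtrsim\theta\sqrt{s/d}=\Lambda/\sqrt{nd}\ge\tfrac12\big(\eta_2\wedge\sqrt{s/d}\big).$$
Choosing the construction that corresponds to the largest term of (2) completes the proof. ∎

### A.3 Proof of Theorem 3.7

Let $m_j$ be the size of the cluster that contains column $j$. Choose $j_*$ to maximize $m_j^2W_{jj}$, and call the maximum $w>0$. Since $|W_{jj'}|\le\sqrt{W_{jj}W_{j'j'}}$, each diagonal entry of $B^TWB$ is at most $w$.

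Take the row clusters $G_1=\{1,2\}$, $G_2=\{3,4\}$ and $G_3=\{5,\dots,p\}$. Give $G_1$ and $G_2$ independent $N(0,\lambda I_d)$ latent rows, where
$$\lambda=\frac1{400}\Big(1\wedge\frac{\log p}{n\sqrt d}\Big),$$
and give $G_3$ latent row zero. Set $\sigma^2_{aj_*}=m_{j_*}^2\sqrt d$ for $a\in G_3$, and set all other noise variances to zero. Then $v=\sqrt d$ and $\mathrm{sep}=\lambda$.

The entries of $\hat\Sigma_W$ are semi-inner products of the rows' data. Put $\rho^2=w\sqrt d\,(\log p)/n$. For $a,c\in G_3$,
$$(\hat\Sigma_W)_{ac}=\rho^2\langle g_a,g_c\rangle/\log p,$$
where the $g_a$ are i.i.d. $N(0,I_n)$. Since $n\le\log p$, Lemma A.1(iii) gives $\max_a\|g_a\|\le3\sqrt{\log p}$ with probability at least $1-1/p$.

Split $G_3$ into three nearly equal parts. For large $p$, a standard normal variable exceeds $\sqrt{\log p}$ with probability at least $p^{-0.6}$. With probability $1-o(1)$, uniformly in $n$, the first part therefore contains a row $c$ with $\|g_c\|\ge\sqrt{\log p}$. Given $g_c$, with probability $1-o(1)$, the second part contains a row $a$ with $\langle g_a,g_c\rangle\ge\log p$, and the third contains a row $b$ with $\langle g_b,g_c\rangle\le0$. The COD dissimilarity of these two rows $a,b\in G_3$ is at least $\rho^2$.

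On the other hand, $\mathbb E(\hat\Sigma_W)_{11}=\lambda\,\mathrm{tr}(B^TWB)\le\rho^2/400$, and the same holds for row $3$. Rows $1$ and $2$ coincide, as do rows $3$ and $4$. By Markov's inequality, with probability at least $0.8$, all four have semi-norm at most $\rho/\sqrt{40}$. On the intersection of these events, every row has semi-norm at most $3\rho$. By Cauchy–Schwarz, every dissimilarity between $G_1$ and $G_2$ is then at most $6\rho^2/\sqrt{40}<\rho^2$.

For large $p$, this intersection has probability greater than $3/4$. Suppose that it occurs and that the tree passes through $\mathcal G$. The merge that first joins $a$ and $b$ has dissimilarity at least $\rho^2$. At that moment, a current cluster inside $G_1$ and a current cluster inside $G_2$ have a smaller dissimilarity. This contradicts the merging rule. ∎
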